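\documentclass[11pt, oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\CB}{CB}

\title{Strong duality for stochastic shortest paths with unknown transitions from a triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Francis-Staite's strong duality theorem for Stochastic Shortest Path (SSP) problems with unknown transitions. The theorem says that the convex program of extended value iteration has the same optimal value as a non-convex program over occupancy measures and transition functions. We write down the solution of the first program directly: its entry at a state is the infimal cost of sending one unit of flow from that state to the goal. One triangle inequality shows both that this vector is feasible and that there is no duality gap. The proof uses no duality or separation theorem, no convergence result for value iteration and no construction of a policy. Zero costs and confidence regions of radius zero need no separate treatment.
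\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the duality between two descriptions of optimism in Stochastic Shortest Path (SSP) problems. An SSP is a Markov Decision Process (MDP) in which an agent pays for each action until it arrives at a goal state. The basic theory for known parameters is due to Bertsekas and Tsitsiklis \cite{BT}. When the transitions have to be estimated, an optimistic agent plans with the most favourable transitions in a confidence region. This can be done by \emph{extended value iteration} (EVI), see Jaksch et al.\ \cite{JOA} and, for SSPs, Cohen et al.\ \cite{CKMR}.

For finite horizons, Neu and Pike-Burke \cite{NPB} showed that optimising over value vectors with an exploration bonus is dual to optimising over occupancy measures and plausible models together. Francis-Staite \cite[Prop.~3.2]{FS} proved the corresponding theorem for SSPs. Both proofs make the second problem convex by a change of variables, apply Slater's theorem, and then carry the Lagrangian back to the original variables.

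We instead imitate the textbook argument for deterministic shortest paths, where the distances to the goal form a feasible potential because they satisfy the triangle inequality. Flows take the place of paths. The closest earlier use of this viewpoint that we know is by Guillot and Stauffer \cite{GS}, who treat known SSPs with finitely many actions and define the value of a state, as we do, by a flow problem with a unit source. Their analysis goes through a flow decomposition theorem and linear programming.

The same structure is familiar from Leontief production models, where a good is priced by the least labour that yields one net unit of it, and the nonsubstitution theorem says that the best techniques do not depend on demand. See Samuelson \cite{Samuelson}, Gale \cite[Ch.~9]{Gale}, and ten Raa \cite{tenRaa}, who allows activities that use no labour. Our contribution is to show that these classical ideas prove the theorem of \cite{FS} in about a page, with no outside theory.

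\subsection{Main results and layout of this paper}
Section~\ref{sec:setting} sets our notation and recalls the two programs. Section~\ref{sec:duality} contains the whole proof, which consists of two short lemmas and Theorem~\ref{thm:main}. Besides strong duality, the theorem shows that the convex program has a unique solution and that this is a fixed point of the EVI operator. We compare with other approaches in Section~\ref{subsec:discussion}.

The appendices are supplementary and are not used in the proof. Appendix~\ref{appn:convex} shows that the confidence regions need not be convex, and Appendix~\ref{appn:attain} considers when the dual optimum is attained.

\section{Stochastic shortest paths with unknown transitions}\label{sec:setting}
In this section we recall the setting of \cite[\S3]{FS}. The states other than the goal are $\Sc=\{1,\ldots,N\}$. Each state $s$ has a finite non-empty set of actions $\Ac(s)$, with costs $c(s,a)\in[0,1]$. Transitions are vectors in
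\[\Delta=\Big\{p\in\R^N \;\Big|\; p\ge0,\ \sum_{s'}p_{s'}\le1\Big\},\]
the missing mass being the probability of moving to the goal. Inequalities between vectors are elementwise. We write $e_s$ for the $s$-th unit vector and $\one=\sum_se_s$.

An estimate $\hat P$, a metric or divergence $D$ and radii $\epsilon(s,a)\ge0$ determine the confidence regions
\[\Pc(s,a)=\{p\in\Delta\mid D(p,\hat P(\cdot|s,a))\le\epsilon(s,a)\}.\]
These contain $\hat P(\cdot|s,a)$ and, as in \cite{FS,NPB}, are taken to be convex. We will use only that they are non-empty convex subsets of $\Delta$. We write $\tilde P\in\Pc_\epsilon$ when $\tilde P(\cdot|s,a)\in\Pc(s,a)$ for every $s$ and $a$. The EVI operator is
\[(\hat Ux)_s=\min_{a\in\Ac(s)}\Big\{c(s,a)+\inf_{p\in\Pc(s,a)}\langle p,x\rangle\Big\},\qquad x\in\R^N.\]
It is monotone, since every $p$ is non-negative.

\subsection{The two optimisation programs}
Set $\CB_{\min}(s,a)(x)=\inf_{p\in\Pc(s,a)}\langle p-\hat P(\cdot|s,a),x\rangle$. The primal program is
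\begin{gather}
\max_{x\in\R^N}\ \sum_sx_s\quad\text{such that}\tag{A}\label{progA}\\
x_s\le c(s,a)+\langle\hat P(\cdot|s,a),x\rangle+\CB_{\min}(s,a)(x)\quad\forall s\in\Sc,\ a\in\Ac(s).\nonumber
\end{gather}
Its feasible vectors are called \emph{superharmonic}. The terms in $\hat P$ cancel, so $x$ is superharmonic exactly when $x\le\hat Ux$, that is, when
\begin{equation}\label{eqn:super}
\langle e_s-p,x\rangle\le c(s,a)\qquad\forall s\in\Sc,\ a\in\Ac(s),\ p\in\Pc(s,a).
\end{equation}
The dual program is
\begin{gather}
\inf_{q\ge0,\ \tilde P\in\Pc_\epsilon}\ \sum_{s,a}q(s,a)c(s,a)\quad\text{such that}\tag{B}\label{progB}\\
\sum_aq(s,a)=1+\sum_{s',a}q(s',a)\tilde P(s|s',a)\quad\forall s\in\Sc.\nonumber
\end{gather}
The statement of \cite[Prop.~3.2]{FS} is that there is no duality gap between these programs, provided the constraint of Program~\eqref{progB} has a solution $q\ge0$ with $\tilde P=\hat P$. We will need only the weaker hypothesis that Program~\eqref{progB} is feasible.

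\section{Strong duality}\label{sec:duality}
We begin by allowing any vector in place of the constant term of Program~\eqref{progB}.

\begin{defn}
A \emph{flow} is a pair $(q,\tilde P)$ with $q\ge0$ and $\tilde P\in\Pc_\epsilon$. Its \emph{cost} is $\sum_{s,a}q(s,a)c(s,a)$ and its \emph{source} is the vector
\[b(q,\tilde P)=\sum_{s,a}q(s,a)\big(e_s-\tilde P(\cdot|s,a)\big).\]
For $\mu\in\R^N$, let $V(\mu)\in[0,\infty]$ be the infimum of the costs of the flows with source $\mu$.
\end{defn}

Thus $V(\one)$ is the optimal value of Program~\eqref{progB}. Note that $\mu$ may have negative entries. Our triangle inequality says that flows can be added.

\begin{lemma}\label{lem:triangle}
If $V(\mu_1),\ldots,V(\mu_k)$ are finite and $\lambda_1,\ldots,\lambda_k\ge0$, then
\[V\Big(\sum_i\lambda_i\mu_i\Big)\le\sum_i\lambda_iV(\mu_i).\]
\end{lemma}
\begin{proof}
Take any flows $(q_i,\tilde P_i)$ with sources $\mu_i$, and set $q=\sum_i\lambda_iq_i$. By convexity, each $\Pc(s,a)$ has a point $\tilde P(\cdot|s,a)$ with
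\[q(s,a)\tilde P(\cdot|s,a)=\sum_i\lambda_iq_i(s,a)\tilde P_i(\cdot|s,a),\]
where any point will do if $q(s,a)=0$. The flow $(q,\tilde P)$ has source $\sum_i\lambda_i\mu_i$, and its cost is the same combination of the $k$ costs. Now take the infimum over each $(q_i,\tilde P_i)$.
\end{proof}

The next lemma is a version of the classical fact that a productive Leontief model can meet any non-negative demand \cite[Ch.~9]{Gale}.

\begin{lemma}\label{lem:finite}
If $V(\one)$ is finite then so is $V(e_s)$ for every $s\in\Sc$.
\end{lemma}
\begin{proof}
Fix the $\tilde P$ of a flow with source $\one$. The set $\{q\ge0\mid b(q,\tilde P)\ge e_s\}$ is closed and non-empty, so it has a point $q$ of least $\ell_1$ norm. Suppose the inequality $b(q,\tilde P)\ge e_s$ is strict in entry $t$. Then this entry of the source is positive, so $q(t,a)>0$ for some $a$. Lowering $q(t,a)$ by $\delta$ lowers entry $t$ of the source by at most $\delta$, and lowers no other entry. For small $\delta>0$ we therefore stay in the set, which contradicts minimality. Hence $b(q,\tilde P)=e_s$.
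\end{proof}

\begin{thm}\label{thm:main}
Suppose Program~\eqref{progB} is feasible. Then Programs~\eqref{progA} and \eqref{progB} have the same finite optimal value. Moreover, Program~\eqref{progA} has a unique optimal solution, which is the greatest superharmonic vector and the greatest fixed point of $\hat U$.
\end{thm}
\begin{proof}
Define $v_s=V(e_s)$, which is finite by Lemma~\ref{lem:finite}.

We first show that $v$ is superharmonic. Let $p\in\Pc(s,a)$. A flow with $q(s,a)=1$, $\tilde P(\cdot|s,a)=p$ and $q=0$ elsewhere has source $e_s-p$ and cost $c(s,a)$. Applying Lemma~\ref{lem:triangle} to $e_s=(e_s-p)+\sum_{s'}p_{s'}e_{s'}$ gives
\[v_s\le c(s,a)+\langle p,v\rangle,\]
which is \eqref{eqn:super}.

Now let $x$ be any superharmonic vector. Given a flow $(q,\tilde P)$ with source $\mu$, put $p=\tilde P(\cdot|s,a)$ in \eqref{eqn:super}, multiply by $q(s,a)$ and sum. This bounds $\langle\mu,x\rangle$ by the cost of the flow, so
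\begin{equation}\label{eqn:weak}
\langle\mu,x\rangle\le V(\mu).
\end{equation}
Taking $\mu=e_s$ shows that $x\le v$, so $v$ is the unique optimal solution of Program~\eqref{progA}. Taking $\mu=\one$ and $x=v$, and then applying Lemma~\ref{lem:triangle} to $\one=\sum_se_s$, gives
\[\sum_sv_s\le V(\one)\le\sum_sv_s.\]
So the two optimal values are equal.

Finally, $v\le\hat Uv$ implies $\hat Uv\le\hat U(\hat Uv)$ by monotonicity. Hence $\hat Uv$ is superharmonic, so $\hat Uv\le v$ and $v$ is a fixed point. Every fixed point is superharmonic and so is at most $v$.
\end{proof}

\begin{rmk}
Whenever $\hat U$ has a unique fixed point, denoted $\hat J^*$ in \cite{FS}, the theorem gives $v=\hat J^*$. In the usual case of closed regions and positive costs, the infimum in Program~\eqref{progB} is a minimum, since the feasible flows of cost at most $V(\one)+1$ form a compact set. Proposition~\ref{prop:attain} gives both uniqueness and attainment under a weaker condition. Example~\ref{ex:notattained} shows that the feasibility hypothesis alone does not give attainment, which is why we write an infimum.
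\end{rmk}

\subsection{Discussion of results}\label{subsec:discussion}
The proof in \cite{FS} passes to a third program in the variables $M=q\tilde P$, using the positive homogeneity of $D$. It then applies Slater's theorem, which rests on separation of convex sets, and matches two Lagrangians with three families of multipliers each. The link between Program~\eqref{progA} and $\hat U$ is obtained separately, from the convergence theorem of \cite{BT} for compact action sets. Of these steps we keep only the observation behind the change of variables in \cite{FS,NPB}, that the products $q\tilde P$ can be added. We do not need a strictly feasible point, so $\epsilon(s,a)=0$ is allowed. In particular, taking $\Pc(s,a)=\{P(\cdot|s,a)\}$ proves linear programming duality for known SSPs as well.

To see why separation can be avoided, note that strong duality asks for a linear function that lies below $V$ and agrees with it at $\one$. For a general convex program, a supporting hyperplane has to be found. Here each generator $e_s-p$ of the sources has at most one positive entry, and this makes it enough to interpolate $V$ at the unit vectors.

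Another standard route to MDP duality is to solve the Bellman equation and take the occupancy measure of a greedy policy. This is quick for finite horizons, see for example \cite[Prop.~1.2]{GL}. For an SSP one must also produce the fixed point, prove that the greedy policy reaches the goal, and sum its transition matrices. Under the hypothesis of Theorem~\ref{thm:main} there may be no optimal occupancy measure at all, by Example~\ref{ex:notattained}. The known remedy is to perturb the costs and pass to a limit, as in Bertsekas and Yu \cite{BY} and Bertsekas \cite{Bertsekas}. Our proof never selects an optimal flow, so it needs none of these steps. For the same reason it needs no decomposition into deterministic policies as in \cite{GS}, and curved regions are no harder than polytopes.

\section{Conclusion}
We have derived strong duality for SSPs with unknown transitions by applying one triangle inequality to the two identities $e_s=(e_s-p)+\sum_{s'}p_{s'}e_{s'}$ and $\one=\sum_se_s$. The argument also identifies the primal solution and shows that it is a fixed point of the EVI operator. It relies on the vectors $p$ being non-negative, so it does not address the non-monotone approximations of $\hat U$ in \cite[\S4]{FS} or the conjecture made about them there.

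\appendix

\section{Confidence regions that are not convex}\label{appn:convex}
Here we show that the theorem holds whatever the choice of $D$. We use the standard count of basic solutions in Leontief models, see \cite[Ch.~9]{Gale}.

\begin{proposition}
Theorem~\ref{thm:main} holds for arbitrary non-empty sets $\Pc(s,a)\subseteq\Delta$.
\end{proposition}
\begin{proof}
Replacing each region by its convex hull changes neither $\hat U$ nor Program~\eqref{progA}, and can only enlarge the feasible set of Program~\eqref{progB}. So it suffices to turn a flow with source $\one$ for the hulls into one for the original regions, at no greater cost.

Expanding the convex combinations in such a flow gives
\[\one=\sum_{j=1}^m\lambda_j(e_{s_j}-p_j),\qquad\lambda_j>0,\quad p_j\in\Pc(s_j,a_j),\]
with cost $\sum_j\lambda_jc(s_j,a_j)$. If $m>N$, there is a non-trivial relation $\sum_j\theta_j(e_{s_j}-p_j)=0$. As $c\ge0$, we can choose its sign so that $\sum_j\theta_jc(s_j,a_j)\ge0$ and some $\theta_j>0$. Subtracting from $\lambda$ the largest multiple of $\theta$ that keeps it non-negative removes a term and does not raise the cost. So we may assume $m\le N$.

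Every entry of $\one$ is positive, so every state occurs among the $s_j$, and hence occurs exactly once. Setting $q(s_j,a_j)=\lambda_j$ and $\tilde P(\cdot|s_j,a_j)=p_j$, with $q=0$ and any admissible transitions elsewhere, gives the required flow.
\end{proof}

\section{Attainment of the dual optimum}\label{appn:attain}
Adapting a term from \cite[\S2]{FS}, we call a non-empty set $T\subseteq\Sc$ a \emph{zero-region} if each $s\in T$ has an action $a$ and a vector $p\in\Pc(s,a)$ with $c(s,a)=0$ and $\sum_{t\in T}p_t=1$.

Positive costs rule out zero-regions. So do the assumptions of \cite{BT}, that a proper policy exists and that every improper policy has infinite cost from some state, when they are imposed on the extended MDP with actions $(a,p)$. Indeed, staying in $T$ for free and following a proper policy outside $T$ would be an improper policy with finite cost from every state.

\begin{proposition}\label{prop:attain}
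Suppose Program~\eqref{progB} is feasible, the sets $\Pc(s,a)$ are closed, and there is no zero-region. Then the infimum in Program~\eqref{progB} is attained, and $\hat U$ has exactly one fixed point.
\end{proposition}
\begin{proof}
Take a minimising sequence $(q_k,\tilde P_k)$ of feasible flows. If it is bounded, any limit point is optimal. Otherwise, along a subsequence, $\lVert q_k\rVert_1\to\infty$ and $(q_k/\lVert q_k\rVert_1,\tilde P_k)$ converges to a flow $(q,\tilde P)$ with $q\ne0$, source $0$ and cost $0$. Let $T$ be the set of states $s$ with $q(s,a)>0$ for some $a$. Summing the entries of the source over $T$ gives
\[\sum_{s,a}q(s,a)\Big(1-\sum_{t\in T}\tilde P(t|s,a)\Big)=0.\]
So whenever $q(s,a)>0$ we have $\sum_{t\in T}\tilde P(t|s,a)=1$ and $c(s,a)=0$. Then $T$ is a zero-region, a contradiction.

Next let $v$ be the greatest fixed point and suppose $x$ is a different one. Then $v-x\ge0$ has a maximum entry $m>0$, attained on a set $S_0$. For each $s\in S_0$ choose $a$ and $p\in\Pc(s,a)$ with $x_s=c(s,a)+\langle p,x\rangle$. As $v$ is superharmonic,
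\[m=v_s-x_s\le\langle p,v-x\rangle\le m,\]
so $p$ has mass one on $S_0$. Let $T$ be the set of states that minimise $x$ over $S_0$. For $s\in T$, the equation $x_s=c(s,a)+\langle p,x\rangle$ now forces $c(s,a)=0$ and $\sum_{t\in T}p_t=1$. Again $T$ is a zero-region, a contradiction.
\end{proof}

\begin{example}\label{ex:notattained}
Take two states with one action each, which we omit from the notation. Let $c(1)=0$, $c(2)=1$, $\hat P(\cdot|1)=(\frac12,\frac12)$ and $\hat P(\cdot|2)=(0,0)$. Then $q=(2,2)$ is feasible with $\tilde P=\hat P$. Let both radii be $\frac12$, and let $D$ come from the norm $\lVert u\rVert=\sqrt{u_2^2+(u_1+u_2)^2}$. A vector $\tilde P(\cdot|1)=(1-y-z,y)\in\Delta$ then lies in $\Pc(1)$ exactly when $y^2+z^2\le y$.

Any feasible flow has $q(1)(y+z)\ge1$. This forces $y>0$, so the cost is $q(2)\ge1+q(1)y>1$. On the other hand, for $0<\tau\le1$, choosing $\tilde P(\cdot|2)=(0,0)$ and $(y,z)=(\tau^2,\tau)/(1+\tau^2)$ gives a feasible flow of cost $1+\tau/(1+\tau)$. So the optimal value of Program~\eqref{progB} is $1$ and it is not attained. Program~\eqref{progA} attains this value at $v=(0,1)$.
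\end{example}

\end{document}
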